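# Sharp Sample Complexity of Tensor-Train Completion via Preconditioned Riemannian Gradient Descent without Trimming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian, Cai, Zhang and Zhang proved that preconditioned Riemannian gradient descent (PRGD) contracts from every incoherent warm start when about $d^{m/2}$ entries of a low tensor-train (TT) rank tensor of order $m$ and side $d$ are observed. Their algorithm trims every iterate, a step they regard as a device of the proof. We determine the sample complexity without it. For their step size, and for warm starts whose entries are bounded by a large constant, the threshold is
$$n=d^{\,1+1/(\log_2\log\log d+O(1))}.$$
Thus the exponent $m/2$ can be lowered to $1+o(1)$, but $d\,\mathrm{polylog}\,d$ samples are not enough, although $O(d\log d)$ suffice with trimming. The lower bound holds already for the all-ones tensor, for matrices, and for the unpreconditioned method. We also obtain matching bounds in the spikiness of the warm start.

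**Keywords.** Tensor completion, tensor train decomposition, preconditioned Riemannian gradient descent, implicit regularization, lower bounds

**AMS subject classifications.** 15A69, 15A83, 68Q25, 90C26

## 1. Introduction

Tensor completion asks for a tensor $\mathcal T^*$ given its entries on a set $\Omega$ of about $n$ indices. When $\mathcal T^*$ has small TT rank $\mathbf r$ [12], a standard formulation is
$$\min_{\mathcal T}\ \tfrac12\|\mathscr P_\Omega(\mathcal T-\mathcal T^*)\|_F^2\quad\text{s.t.}\quad \operatorname{rank}_{tt}(\mathcal T)=\mathbf r,$$
where $\mathscr P_\Omega$ sets the entries outside $\Omega$ to zero. The feasible set is a manifold [9], so Riemannian gradient descent (RGD) applies [14].

Cai, Li and Xia [5] proved linear convergence of RGD with $d^{m/2}\,\mathrm{polylog}\,d$ samples. Bian, Cai, Zhang and Zhang [3], building on [2], introduced a metric computed from the slices of the gradient and proved the same for the resulting PRGD algorithm. Both guarantees hold simultaneously for all incoherent points in a ball of constant relative radius. Both algorithms clip large entries before each retraction. This trimming acts on the full tensor, which is expensive [4], and [3] suggests that it only serves the proof and may be skipped.

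The guarantees that we know of without trimming give up either the radius or the uniformity. The local theorems of [4, 18] hold in a ball that shrinks with the sampling ratio $p$. So does the recent uniform theorem of Cai, Lu and You [7] for matrices, whose relative radius is of order $\sqrt p$. Leave-one-out arguments [11] follow one specified initialization. In this way Wang, Chen and Wei [17] treat third-order Tucker tensors with $d^{3/2}\,\mathrm{polylog}\,d$ samples. Online RGD [6] uses fresh samples at each step. This leaves the question of how far the theorem of [3] can be improved for the algorithm that is actually run.

This article answers that question. Let $S$ bound the entries of the warm start, with the target normalized to have mean square one. Our contributions are the following.

- *Recovery guarantee.* For every fixed order and TT rank, and every $J\ge0$, untrimmed PRGD contracts from every such warm start once
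$$n\ge d^{1+1/(J+1)}\log^2 d\cdot\exp\big((C\log S)^{2^J}\big).$$
- *Matching lower bound.* Suppose that $d\log^2d\le n\le d^{1+1/(J+\gamma)}$ for a fixed $\gamma>0$, and that $(c\log S)^{2^J}\ge\log (n/d)$. Then there is a warm start whose relative error grows from $o(1)$ to a constant. This gives the threshold in the abstract. It also shows that trimming cannot be deleted from the theorem of [3] when $m=3$.
- *Other step sizes.* The sharp lower bound covers normalized step sizes in $(1,2)$, including the value $1.001$ of [3]. For any step sizes bounded away from zero, even adaptive ones, we show that $d^{1+1/(2\log\log d)}$ samples are not enough.

The mechanism is simple. A slice of size $e^L$ takes about $L$ steps to return to its correct value. Meanwhile, a slice that shares many observations with such slices is multiplied by $e^{cL}$ at each step, so it reaches size $e^{cL^2}$. The logarithm of the error is therefore squared at each level of a tree in the sampling pattern, and such trees have depth about $\log d/\log(n/d)$.

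In the upper bound, the splitting into light and heavy coordinates goes back to [8] and was used for completion in [10]. The shrinking exceptional sets are borrowed from the decoding of expander codes [13].

Section 2 fixes the setting, and Section 3 rewrites PRGD slice by slice. Section 4 states and proves the theorems, and Section 5 concludes. The key lemmas are proved in the appendices.

**Notations.** Tensors are functions on $[d]^m$. Inner products and norms of tensors, slices and vectors refer to the uniform *probability* measure, so $\|\mathcal X\|=d^{-m/2}\|\mathcal X\|_F$. Matrices act between these normalized spaces. The constants $c,C$, and those in $O(\cdot)$, may depend on the parameters declared fixed, but not on $d,n,S$ or $J$. We assume that $d$ is large. A superscript $+$ denotes the next iterate.

## 2. Problem and Preliminary of TT-format Tensors

**TT-format.** We write $\mathcal T(x)=T_1(x_1)\cdots T_m(x_m)$, with cores $T_i(k)\in\mathbb R^{r_{i-1}\times r_i}$. The separation $\mathcal T^{\langle i\rangle}=T^{\le i}T^{\ge i+1}$ has rows indexed by $(x_1,\dots,x_i)$ and has rank $r_i$. Such tensors form the manifold $\mathbb M_{\mathbf r}$.

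We fix $m\ge2$, $\mathbf r$, $\kappa$ and $\nu$. We assume that $\mathcal T^*\in\mathbb M_{\mathbf r}$, $\|\mathcal T^*\|=1$ and $\|\mathcal T^*\|_\infty\le\nu$, and that the nonzero singular values of its separations are at least $1/\kappa$.

**Sampling hypergraph.** Each index belongs to $\Omega$ independently with probability $p$. Put $n=pd^m$ and $D=n/d$. A *vertex* is a pair $v=(i,k)\in[m]\times[d]$, and an index $x$ is identified with the *edge* $\{(i,x_i):i\in[m]\}$. Let $\Omega_v$ be the set of observed edges containing $v$, so that $\mathbb E|\Omega_v|=D$. The slice $\mathcal X_v$ is the restriction of $\mathcal X$ to $x_i=k$, viewed as a matrix with rows $x_{<i}$ and columns $x_{>i}$.

**Tangent space.** For a mode-$i$ slice $X$, put $\Pi_iX=P_{i-1}XQ_i$. Here $P_i$ and $Q_i$ project onto the column and row spaces of $\mathcal T^{\langle i\rangle}$, and $P_0=Q_m=1$. Stars denote the same objects at $\mathcal T^*$.

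Let $\mathbb S_i$ be the space of tensors obtained by varying the $i$-th core of $\mathcal T$. These are the tensors whose mode-$i$ slices all lie in the range of $\Pi_i$. The tangent space $\mathbb T=\sum_i\mathbb S_i$ is an orthogonal sum of subspaces of $\mathbb S_1,\dots,\mathbb S_m$ [9, 5]. Hence
$$\|\mathscr P_{\mathbb T}\mathcal X\|^2\le\frac1d\sum_{v=(i,k)}\|\Pi_i\mathcal X_v\|^2.\tag{2.1}$$

**TT-SVD.** The tensor $\mathcal Z=\operatorname{SVD}^{tt}_{\mathbf r}(\mathcal Y)$ is computed by successive truncated SVDs from left to right. It satisfies $\|\mathcal Z-\mathcal Y\|\le\sqrt{m-1}\,\|\mathcal Y-\mathcal X\|$ for all $\mathcal X\in\mathbb M_{\mathbf r}$ [12]. We also use Lemmas 26 and 27 of [5]: if $\mathcal Y$ and $\mathcal T\in\mathbb M_{\mathbf r}$ are within distance $c$ of $\mathcal T^*$, then
$$\|\mathcal Z-\mathcal T^*\|^2\le\|\mathcal Y-\mathcal T^*\|^2+C\|\mathcal Y-\mathcal T^*\|^3,\qquad \|\mathscr P_{\mathbb T}^\perp\mathcal T^*\|\le C\|\mathcal T-\mathcal T^*\|^2.\tag{2.2}$$

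**Perturbation.** Suppose that two matrices of the same fixed rank, with nonzero singular values at least $c$, differ by $\delta$. Then their singular projectors, their pseudoinverses and suitable orthonormal bases of their ranges differ by $O(\delta)$ [15].

## 3. Methodology

### 3.1 PRGD without trimming

At the iterate $\mathcal T=\mathcal T_l$, put $\mathcal E=\mathcal T-\mathcal T^*$ and $\mathcal G=p^{-1}\mathscr P_\Omega\mathcal E$. Given a parameter $\epsilon_l\in(0,\infty]$, define
$$s_v=\frac1D\sum_{x\in\Omega_v}\mathcal E(x)^2,\qquad \bar s=\frac{\epsilon_l}D,\qquad w_v=\Big(1+\frac{s_v}{\bar s}\Big)^{\frac1{2m}},\qquad W(x)=\prod_{v\in x}w_v.$$
The metric of [3] is entrywise multiplication by $\epsilon_l^{1/2}W$. With step size $\alpha_l=\eta\,\epsilon_l^{1/2}p^{-1}$, the untrimmed iteration is
$$\mathcal V=(\mathscr P_{\mathbb T}W\mathscr P_{\mathbb T})^{-1}\mathscr P_{\mathbb T}\mathcal G,\qquad \mathcal Y=\mathcal T-\eta\mathcal V,\qquad \mathcal T^+=\operatorname{SVD}^{tt}_{\mathbf r}(\mathcal Y),\tag{3.1}$$
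where the inverse is taken on $\mathbb T$.

We call $(\epsilon_l)$ *admissible* if $\bar s\ge\max_vs_v$ at every step. Then $1\le W\le\sqrt2$. The analysis in [3] takes $\bar s=\max_vs_v$ and $\eta=1.001$, while $\bar s=\infty$ gives RGD. For $0<\eta<2$, put
$$q=\max\{|1-\eta|,\ |1-\eta/\sqrt2|\}<1.$$

### 3.2 The iteration on one slice

For $v=(i,k)$, let $A_v=\Pi_iW_v\Pi_i$, acting on the range of $\Pi_i$. This operator is symmetric, with spectrum in $[1,\sqrt2]$.

**Lemma 3.1.** *We have $\|\mathcal V\|\le\|\mathscr P_{\mathbb T}\mathcal G\|$. If $\|\mathcal E\|\le c$, then $\mathcal V_v=A_v^{-1}\Pi_i\mathcal G_v+O(\|\mathcal V\|\,\|\mathcal T_v\|)$.*

*Proof.* The first claim follows from $W\ge1$. Write $\mathcal V=\sum_j\mathcal X_j$ with orthogonal $\mathcal X_j\in\mathbb S_j$. If $j>i$, the columns of $\mathcal X_j^{\langle i\rangle}$ lie in the column space of $\mathcal T^{\langle i\rangle}$. So $\mathcal X_j^{\langle i\rangle}=\mathcal T^{\langle i\rangle}B$ with $\|B\|\le C\|\mathcal V\|$, and $(\mathcal X_j)_v=\mathcal T_vB$. If $j<i$, use the rows of $\mathcal T^{\langle i-1\rangle}$ in the same way. Thus
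$$\|(I-\Pi_i)\mathcal V_v\|\le C\|\mathcal V\|\,\|\mathcal T_v\|.$$
Since $\mathbb S_i\subset\mathbb T$, (3.1) gives $\Pi_i(W_v\mathcal V_v)=\Pi_i\mathcal G_v$. Solving for $\Pi_i\mathcal V_v$ proves the claim. ∎

**Lemma 3.2.** *If $\|\mathcal Y-\mathcal T^*\|\le\delta\le c$ and $\mathcal Z=\operatorname{SVD}^{tt}_{\mathbf r}(\mathcal Y)$, then $\|\mathcal Z_v-\Pi_i^*\mathcal Y_v\|\le C\delta\|\mathcal Y_v\|$.*

*Proof.* Let $P_i'$ be the column projectors of $\mathcal Z$. They equal $P_i^*+O(\delta)$. For $i=m$ we have $\mathcal Z_v=P'_{m-1}\mathcal Y_v$, and the claim follows.

For $i<m$, the matrix $N=P_i'\mathcal Y^{\langle i\rangle}$ is the truncated SVD of $(P'_{i-1}\otimes I)\mathcal Y^{\langle i\rangle}$. Hence $N=(P'_{i-1}\otimes I)\mathcal Y^{\langle i\rangle}Q'$, where $Q'$ is the row projector of $N$. Also $\|N-\mathcal Z^{\langle i\rangle}\|\le\|\mathcal Y-\mathcal Z\|\le C\delta$. Therefore $Q'=Q_i^*+O(\delta)$, the matrices $N$ and $\mathcal Z^{\langle i\rangle}$ have the same column space, and $\mathcal Z^{\langle i\rangle}=N(I+B)$ with $\|B\|\le C\delta$. It follows that $\mathcal Z_v=P'_{i-1}\mathcal Y_vQ'(I+B)$. ∎

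## 4. Recovery Guarantee and Lower Bound

**Theorem 4.1.** *Fix $\eta\in(0,2)$ and $\rho\in(q,1)$. There are $c,C>0$ with the following property. Let $S\ge3$, let $J\ge0$ be an integer, and suppose that*
$$D\ge d^{1/(J+1)}\log^2d\cdot\exp\big((C\log S)^{2^J}\big).\tag{4.1}$$
*Then, with probability at least $1-d^{-m}$, for every $\mathcal T_0\in\mathbb M_{\mathbf r}$ with $\|\mathcal T_0-\mathcal T^*\|\le c$ and $\|\mathcal T_0\|_\infty\le S$, and for every admissible $(\epsilon_l)$,*
$$\|\mathcal T_{l+1}-\mathcal T^*\|\le\rho\|\mathcal T_l-\mathcal T^*\|\qquad\text{for all }l\ge0.$$

The incoherence assumption of [3] bounds $\|\mathcal T_0\|_\infty$ by a constant, so it is covered. In the next two theorems $\mathcal T^*=\mathbf 1$ is the all-ones tensor and $\mathbf r=(1,\dots,1)$.

**Theorem 4.2.** *Fix $\eta\in(1,2)$ and $\gamma\in(0,\frac12]$. There are $c,C>0$ with the following property. Let $J\ge1$ be an integer, and suppose that $\log^2d\le D\le d^{1/(J+\gamma)}$. Then, with probability at least $1-2d^{-m}$, there is a rank-one $\mathcal T_0$ with*
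$$\|\mathcal T_0-\mathbf 1\|\le D^{-\gamma/4},\qquad \|\mathcal T_0\|_\infty\le\exp\big(C(\log D)^{2^{-J}}\big),$$
*such that for every admissible $(\epsilon_l)$ some iterate has $\|\mathcal T_l-\mathbf 1\|>c$.*

**Theorem 4.3.** *Fix $\eta_0\in(0,1]$, and suppose that $\log^2d\le D\le d^{1/(2\log\log d)}$. With probability at least $1-2d^{-m}$ there is a rank-one $\mathcal T_0$, with $\|\mathcal T_0-\mathbf 1\|\le D^{-1/8}$ and $\|\mathcal T_0\|_\infty\le C$, that has the following property. For every admissible $(\epsilon_l)$ and all step sizes $\eta_l\ge\eta_0$, some iterate has $\|\mathcal T_l-\mathbf 1\|>c$.*

Call $(D,S)$ *stable* if the conclusion of Theorem 4.1 holds. Call it *unstable* if the conclusion of Theorem 4.2 holds with $\|\mathcal T_0\|_\infty\le S$.

**Corollary 4.4.** *Fix $\eta\in(1,2)$ and put $\Theta=\log_2\log\log d$.*

*(a) Let $S$ be a sufficiently large constant. Then $(D,S)$ is stable if $D\ge d^{1/(\Theta-C_S)}$, and unstable if $\log^2d\le D\le d^{1/(\Theta+2)}$.*

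*(b) Let $D=d^a$, where $\frac1{J+1}<a<\frac1J$ is fixed. Then $(D,S)$ is stable if $\log S\le c_a(\log d)^{2^{-J}}$, and unstable if $\log S\ge C_a(\log d)^{2^{-J}}$.*

*Proof.* For (a), apply Theorem 4.1 with $J=\lfloor\Theta\rfloor-k$, where $2^k\ge2\log(C\log S)$. The last factor in (4.1) is then at most $e^{\sqrt{\log d}}$, so $C_S=k+1$ works. Apply Theorem 4.2 with $J=\lceil\Theta\rceil$ and $\gamma=\frac12$, noting that $(\log D)^{2^{-J}}\le e$. For (b), apply both theorems with the given $J$ and with $\gamma=\min\{\frac12,\frac1a-J\}$. ∎

**Remark 4.5.** Take $m=3$, $n=d^{1.9}$ and $\mathcal T^*=\mathbf 1$, and use $\exp(C\sqrt{\log d})=d^{o(1)}$ as the spikiness bound in the recovery theorem of [3]. That theorem then requires only $d^{3/2+o(1)}$ samples. The incoherence of a rank-one tensor is at most its spikiness, so the point $\mathcal T_0$ of Corollary 4.4(b) satisfies both of its initialization conditions. Without trimming, its conclusion fails.

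### 4.1 Key Lemmas

Put $\lambda=C_0\sqrt{\log d/D}$ with $C_0$ large, and put $\psi(t)=t(1+t)^{2m-3}$. For a family $f=(f_j)_{j\ne i}$ of functions on $[d]$, define
$$\mathscr D_if(k)=\frac1D\sum_{x\in\Omega_{(i,k)}}\prod_{j\ne i}f_j(x_j)-\prod_{j\ne i}\mathbb Ef_j .$$

**Lemma 4.6.** *If $\lambda\le\frac12$, the following hold with probability at least $1-d^{-m}$.*

*(a) $\|\mathscr D_if\|_\infty\le\lambda\prod_j\|f_j\|_\infty$ for $O(1)$ families fixed in advance. In particular $\big||\Omega_v|/D-1\big|\le\lambda$.*

*(b) $\|\mathscr D_if\|\le\lambda\prod_j\|f_j\|_\infty$ for all $f$.*

*(c) $\|\mathscr D_if\|\le4\sqrt\lambda\,\|f_j\|\prod_{j'\ne j}\|f_{j'}\|_\infty$ for all $f$ and all $j\ne i$.*

*(d) Let $t>0$ and let $B$ be a set of at most $td/2$ vertices. Then at most $C\lambda^2|B|/t^2$ vertices $v$ have $tD$ or more edges in $\Omega_v$ that meet $B\setminus\{v\}$.*

We work on this event from now on. The next lemma compares consecutive iterates in terms of
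$$\delta=\|\mathcal E\|,\qquad b_v=\|\mathcal E_v\|+\delta .$$

**Lemma 4.7.** *Fix $\rho_1\in(q,1)$. Suppose that $\delta\le c$ and $\max_vb_v\le M$, where $M\ge1$ and $M^{2m}\sqrt\lambda\le c$. Then $\delta^+\le\rho_1\delta$ and*
$$b_v^+\le\rho_1b_v+C(1+b_v)(y_v+\delta),$$
*where the numbers $y_v\ge0$ satisfy*
$$\frac1d\sum_vy_v^2\le C\lambda^2M^{4m-6}\max_vb_v^2,\qquad y_v\le\frac CD\sum_{x\in\Omega_v}\psi\Big(\max_{v'\in x\setminus\{v\}}b_{v'}\Big)+C\delta.\tag{4.2}$$

**Lemma 4.8.** *Fix $0<\rho_1<\rho<1$ and $C'$, and let $N\ge3$. Suppose that nonnegative numbers satisfy $b_0\le N$ and $b_{l+1}\le\rho_1b_l+(1+b_l)y_l$ for $l<k$.*

*(a) If $y_l\le C'\rho^l$ for $l<k$, then $b_l\le CN\rho^l$ for $l\le k$.*

*(b) If $y_l\le C'\psi(N\rho^l)$ for $l<k$, then $b_l\le\exp(C\log^2N)\rho^l$ for $l\le k$.*

The last two lemmas concern $\mathcal T^*=\mathbf 1$. For a rank-one $\mathcal T$ near $\mathbf 1$, let $u_v$ be the mean of $\mathcal T_v$ and $\bar u$ the mean of $\mathcal T$. Then $\mathcal T(x)=\bar u^{1-m}\prod_{v\in x}u_v$. Put
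$$\pi_v(x)=\prod_{v'\in x\setminus\{v\}}u_{v'},\qquad h_v=\frac1D\sum_{x\in\Omega_v}\pi_v(x)^2,\qquad a_v=\frac1D\sum_{x\in\Omega_v}\pi_v(x),\qquad \Sigma=\frac1d\sum_v(1+h_v)s_v .$$
Note that $|a_v|\le\sqrt{2h_v}$.

**Lemma 4.9.** *Let $\eta>0$, and suppose that $\bar\delta=\max\{\|\mathcal T-\mathbf 1\|,\|\mathcal T^+-\mathbf 1\|\}\le c$. Then*
$$u_v^+=u_v-\frac{\eta}{\omega_v}(h_vu_v-a_v)+O\big(\bar\delta(1+\eta)(1+h_v)(1+|u_v|)\big),\tag{4.3}$$
*where $\omega_v\in[1,\sqrt2]$ and $\omega_v=w_v+O(\bar\delta+\Sigma/\bar s)$. Moreover $\bar\delta\le C(\|\mathcal T-\mathbf 1\|+\eta\sqrt\Sigma)$. The constants depend only on $m$.*

**Lemma 4.10.** *Let $0<\theta\le\frac1{2m}$, and let $\gamma,J,D$ be as in Theorem 4.2. With probability at least $1-d^{-m}$ there are disjoint vertex sets $V_0,\dots,V_{J-1},V_J=\{o\}$, with union $V$, such that the following hold. The constants do not depend on $\theta$.*

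*(a) $V_{J-1}$ consists of the other vertices of the edges in $\Omega_o$, and each lies in at most $C$ of these edges. We call these edges the child edges of $o$.*

*(b) For $1\le j<J$, each $v\in V_j$ has $\lceil\theta D\rceil$ designated child edges in $\Omega_v$, whose other vertices lie in $V_{j-1}$.*

*(c) $|V|\le CdD^{-\gamma}$. For every vertex $v\ne o$, at most $CD^{1-\gamma}$ edges of $\Omega_v$, other than its child edges, meet $V\setminus\{v\}$.*

### 4.2 Proof of Theorem 4.1

Fix $\rho_1\in(q,\rho)$. For a large constant $C_1$, put
$$N_0=C_1S,\qquad \log N_j=C_1\log^2N_{j-1},\qquad M=N_J,\qquad \Gamma=C_1M^{4m}\frac{\log^2d}D .$$
Then $\log M\le(C_1\log N_0)^{2^J}$. If the constant in (4.1) is large enough, we obtain
$$M^{2m}\sqrt\lambda\le c,\qquad \Gamma\le\tfrac12M^{-2m}d^{-1/(J+1)}.\tag{4.4}$$

Let $l_0=\lceil\log d/\log(1/\rho)\rceil$. We prove by induction on $k\le l_0$ that $b_v(k)\le M\rho^k$ for all $v$. This holds for $k=0$. Suppose that it holds at all times $l<k$. Then Lemma 4.7 applies at these times, and $\delta(l)\le c\rho^l$ for $l\le k$.

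Let $B_1$ be the set of vertices with $y_v(l)>\rho^l$ for some $l<k$. The first bound in (4.2) and Chebyshev's inequality give $|B_1|\le\Gamma d$. Let $B_{j+1}$ be the set of $v$ for which at least $DM^{-2m}$ edges of $\Omega_v$ meet $B_j\setminus\{v\}$. Lemma 4.6(d) and (4.4) give $|B_{j+1}|\le\Gamma|B_j|$. Hence $|B_{J+1}|\le\Gamma^{J+1}d<1$, so $B_{J+1}$ is empty.

We claim that, for $0\le j\le J$,
$$b_v(l)\le N_j\rho^l\qquad(v\notin B_{j+1},\ l\le k).$$
For $j=0$ this is Lemma 4.8(a). Assume it for $j-1$, and let $v\notin B_{j+1}$. In the second bound of (4.2), separate the edges that meet $B_j\setminus\{v\}$. For $l<k$ this gives
$$y_v(l)+\delta(l)\le C\psi(N_{j-1}\rho^l)+CM^{-2m}\psi(M\rho^l)+C\rho^l\le C\psi(N_{j-1}\rho^l).$$
Lemma 4.8(b) now proves the claim for $j$. The case $j=J$ completes the induction on $k$.

From time $l_0$ onward we have $b_v\le2\sqrt d\,\delta\le1$. Lemma 4.7 therefore continues to apply, and the error contracts at every step. ∎

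**Remark 4.11.** For $\eta=1.001$ we may take $\rho^2=0.086$, in place of $0.3574$ in [3].

The same lemmas also handle the trimmed algorithm, which clips $\mathcal Y$ at the level $\frac{10}9\nu\|\mathcal Y\|\in[\nu,2\nu]$. Clipping does not increase the distance to $\mathcal T^*$, and Lemma 3.2 then gives $b_v^+\le C$. So the contraction argument of Lemma 4.7 applies at every step with constant $M$. For fixed $S$, the trimmed algorithm therefore needs only $n\ge Cd\log d$.

### 4.3 Proofs of Theorems 4.2 and 4.3

Take the sets of Lemma 4.10 and a number $L\ge1$. Define the rank-one tensor
$$\mathcal T_0(x)=e^{L|x\cap V|}.$$
Then $\|\mathcal T_0\|_\infty\le e^{mL}$ and $\|\mathcal T_0-\mathbf 1\|\le Ce^{mL}D^{-\gamma/2}$. Suppose, for a contradiction, that $\|\mathcal T_l-\mathbf 1\|\le c$ for all $l$. Then (4.3) holds at every step, and $|u_o|\le\sqrt d\,\|\mathcal T\|\le2\sqrt d$.

For Theorem 4.2 set $\eta_0=1$. Let $R\ge100/(\theta\eta_0)$ be a constant. If $c$ is small, (4.3) gives
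$$|u_v|\ge R,\quad h_v\ge8/\eta_0\quad\Longrightarrow\quad|u_v^+|\ge\tfrac12\eta_0h_v|u_v|.\tag{4.5}$$
Put $z_j=\min_{v\in V_j}\log|u_v|$, so that $z_j(0)\ge L$. If $z_{j-1}\ge0$, the child edges give $h_v\ge\theta e^{2z_{j-1}}$ on $V_j$. Consequently
$$z_{j-1},z_j\ge\log R\quad\Longrightarrow\quad z_j^+\ge z_j+z_{j-1}.\tag{4.6}$$

*Proof of Theorem 4.3.* Take $\gamma=\frac12$, $\theta=\frac1{2m}$, $L=\log R$ and $J=\lceil\log_2\log d\rceil$. Lemma 4.10 applies because $J+\frac12\le2\log\log d$. By (4.6) and induction, $z_j(l)\ge2^lL$ whenever $j\ge l$. At time $J$ this gives $|u_o|\ge d$, a contradiction. ∎

*Proof of Theorem 4.2.* We choose a small constant $\theta$, and then large constants $R$, $A$ and $K_0$, in this order. Put
$$\Lambda=\log D,\qquad K=\Lambda^{2^{-J}},\qquad L=8AK,\qquad U=\exp(\Lambda^{0.6}),\qquad \zeta=D^{-\gamma/4}.$$
We may assume that $K\ge K_0$. Otherwise, decrease $J$ until $K_0\le K<K_0^2$, which only changes $C$ in the theorem. Since $e^L\le U=D^{o(1)}$, the point $\mathcal T_0$ satisfies the stated bounds.

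**Step 1: the iteration is governed by the tree.** Call a time $l$ *regular* if
$$l\le\Lambda^{0.6},\qquad \bar s\ge1,\qquad u_o^2\le8D,\qquad |u_v|\le U\ \text{ on }V\setminus\{o\}.$$
In this step we assume that all times up to the current one are regular.

Let $\beta=\max_{v\notin V}|u_v-1|$ and $\zeta_0=D^{-\gamma/3}$, so that $\lambda\le\zeta_0$. As long as $\beta\le1$, the product formula for $\mathcal T$ and Lemma 4.10 give $\|\mathcal T-\mathbf 1\|\le C(\beta+\zeta_0)$. They also give the following bounds.

- For $v\notin V$, we have $h_v,a_v=1+O(\beta+\zeta_0)$ and $s_v\le C(\beta+\zeta_0)^2$. Such a vertex shares no observed edge with $o$.
- For $v\in V\setminus\{o\}$, we have $h_v,s_v\le U^C$.
- At the root, $h_o\le U^C$ and $s_o\le DU^C$.

Both $|V|/d$ and $D/d$ are $O(D^{-\gamma})$, so $\Sigma\le C(\beta+\zeta_0)^2$. Lemma 4.9 yields $\bar\delta\le C(\beta+\zeta_0)$, and then $\beta^+\le C(\beta+\zeta_0)$. Initially $\beta\le\zeta_0$, so by induction $\beta\le C^l\zeta_0\le U^C\zeta_0$.

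For $v\in V\setminus\{o\}$, let $\Omega_v'$ consist of its child edges and its edges through $o$. Put $\theta_v=0$ on $V_0$ and $\theta_v=\theta$ elsewhere. Since $U^C\zeta_0\le\zeta$ for every fixed $C$, we obtain
$$\begin{aligned}u_v^+&=u_v-\frac\eta{w_v}(h_vu_v-a_v)+O(\zeta),& s_v&=h_vu_v^2-2a_vu_v+1+O(\zeta),\\ h_v&=1-\theta_v+\frac1D\sum_{x\in\Omega_v'}\pi_v(x)^2+O(\zeta),& a_v&=1-\theta_v+\frac1D\sum_{x\in\Omega_v'}\pi_v(x)+O(\zeta).\end{aligned}\tag{4.7}$$

We record two consequences. First, let $e_j=\max_{v\in V_j}|u_v-1|$ and $e_{-1}=0$. The identity $hu-a=(u-1)+(h-1)u-(a-1)$ gives
$$e_j^+\le qe_j+C(1+e_j)\big(\theta\psi(e_{j-1})+\zeta\big)\qquad(0\le j\le J-2),\tag{4.8}$$
with $C$ independent of $\theta$.

Second, a large coordinate $v\in V\setminus\{o\}$ cannot collapse in one step:
$$|u_v|\ge R,\quad \bar s\ge Ru_v^2\quad\Longrightarrow\quad|u_v^+|\ge e^{-A}|u_v|.\tag{4.9}$$
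If $h_v\ge8$, this follows from (4.5). Otherwise $|a_v|\le4$ and $s_v\le9u_v^2$, so $w_v\le1+9/R$. As $h_v\ge1-2\theta$,
$$|u_v^+|\ge\Big(\frac{\eta(1-2\theta)}{1+9/R}-1\Big)|u_v|-9\ge\frac{\eta-1}2|u_v|.$$
This is where $\eta>1$ is needed.

**Step 2: amplification along the tree.** Let $l_1=\lceil\Lambda^{0.3}\rceil$. We show that all times up to $l_1$ are regular. Let $k\le l_1$, and suppose that all times before $k$ are regular. The following four estimates then hold for $l\le k$.

*(i) The root is still negligible.* By (4.3), $1+|u_o|\le U^{C(l+1)}\le\exp(C\Lambda^{0.9})=D^{o(1)}$. The edges through $o$ therefore contribute $O(\zeta)$ to the sums in (4.7). In particular, (4.8) also holds for $j=J-1$.

*(ii) Upper bounds.* Fix $\rho\in(q,1)$, and note that $\zeta\le\rho^l$. Applying Lemma 4.8 to (4.8) for $j=0,1,\dots,J-1$ gives $e_j(l)\le N_j\rho^l$, where
$$\log N_j\le(CL)^{2^j}\le K^{1.1\cdot2^j}$$
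if $K_0$ is large. Thus $\log N_j\le\Lambda^{0.55}$ for $j\le J-1$, and $\log N_j\le\Lambda^{0.275}$ for $j\le J-2$.

*(iii) Each level is nearly constant.* Let $\Delta$ be the largest difference $|u_v-u_{v'}|$ within one level. Vertices of a level have equally many child edges. By (4.7), their values of $h$, $a$ and $s$ differ by at most $U^C(\Delta+\zeta)$. The same holds for $w$, because $\bar s\ge1$. Hence $\Delta^+\le U^C(\Delta+\zeta)$. Initially $\Delta\le\zeta$, so $\Delta\le U^{Cl_1}\zeta\le1$.

*(iv) Lower bounds.* Suppose that $z_j,z_{j+1}\ge\log R$, and let $v\in V_j$ and $v'\in V_{j+1}$. By (iii), $|\mathcal E(x)|\ge R|u_v|/8$ on every child edge of $v'$. Therefore
$$\bar s\ge s_{v'}\ge\theta R^2u_v^2/64\ge Ru_v^2.\tag{4.10}$$
So (4.9) gives $z_j^+\ge z_j-A$ at every such time before $k$.

Define
$$L_j=8AK^{2^j},\qquad \tau_{-1}=0,\qquad \tau_j=\tau_{j-1}+\lfloor L_j/(2A)\rfloor .$$
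Suppose that at time $\tau_{j-1}$ we have $z_j\ge L_j$, and $z_{j'}\ge L$ for all $j'>j$. This is true for $j=0$. Until time $\tau_j$, the value $z_j$ drops by at most $A$ per step, while all higher levels increase by (4.6). Hence
$$z_j(l)\ge L_j/2\qquad(\tau_{j-1}\le l\le\tau_j,\ l\le k).\tag{4.11}$$
If $\tau_j\le k$, then (4.6) also gives
$$z_{j+1}(\tau_j)\ge\frac{L_j}{4A}\cdot\frac{L_j}2=L_{j+1}.$$
By induction on $j$, (4.11) holds for all $j<J$.

Since $\tau_{J-2}\le8\Lambda^{1/4}\le l_1\le\tau_{J-1}$, both $z_{J-1}$ and $z_J$ are at least $\log R$ at time $k$. So (4.10) gives $\bar s\ge1$. Together with (i) and (ii), this shows that time $k$ is regular.

At time $l_1$, put $\ell=z_{J-1}$. We have proved that at this time
$$4A\sqrt\Lambda\le\ell\le\Lambda^{0.55}+1,\qquad \ell\le\log|u_v|\le\ell+1\ \text{ on }V_{J-1},\qquad e_j\le1\ \text{ for }j\le J-2 .$$

**Step 3: the root grows before its neighbors recover.** Let $l_2$ be the first time at which
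$$|u_o|>\sqrt D\,e^{-1.1(m-2)\ell}.$$
By (i), $l_2>l_1$. We prove by induction that, for $l_1\le l\le l_2$,
$$e_j\le1\ \ (j\le J-2),\qquad \big|\log|u_v|-\ell\big|\le1+A(l-l_1)\ \ (v\in V_{J-1}),\qquad |u_o|\ge e^{(l-l_1)\ell}.\tag{4.12}$$

Suppose that (4.12) holds up to a time $l\le l_2$. Its last inequality and the definition of $l_2$ force $l-l_1\le\Lambda/\ell$. Since $A\Lambda/\ell\le\ell/16$, we get
$$e^{0.9\ell}\le|u_v|\le e^{1.1\ell}\qquad(v\in V_{J-1}).\tag{4.13}$$
Also $\bar s\ge Ru_v^2$ for these $v$. At time $l_1$ this is (4.10), and at later times it follows from $s_o\ge e^{3.8\ell}/32$. Thus time $l$ is regular provided that $u_o^2\le8D$. By (4.5) and (4.13),
$$|u_o^+|\ge e^{1.7(m-1)\ell}|u_o|.\tag{4.14}$$

Now let $l<l_2$ and $v\in V_{J-1}$. Each edge through $v$ and $o$ has $\pi_v(x)^2\le D$, and the other vertices of the child edges of $v$ have modulus at most $2$. So (4.7) gives $h_v\le C$. By (4.7) and (4.9), $e^{-A}\le|u_v^+/u_v|\le e^A$ if $A$ is large. For $j\le J-2$, (4.8) gives $e_j^+\le q+C(\theta+\zeta)\le1$. With (4.14), this proves (4.12) at time $l+1$. In particular, $l_2$ is finite.

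**Step 4: the growth sustains itself.** We claim that, at time $l_2$ or $l_2+1$,
$$u_o^2\ge8D,\qquad |u_v|\ge R\ \text{ on }V_{J-1}.\tag{4.15}$$
If $u_o^2\ge8D$ at time $l_2$, this follows from (4.13). Otherwise $l_2$ is regular. Then (4.14) gives $|u_o^+|\ge\sqrt D\,e^\ell$, and (4.9) gives $|u_v^+|\ge e^{0.9\ell-A}\ge R$.

Under (4.15), we have $h_v\ge8$ on $V_{J-1}\cup\{o\}$. By (4.5), which does not require regularity, all these coordinates grow in modulus by a factor of at least $4$. Thus (4.15) persists and $|u_o|\to\infty$. This contradicts $|u_o|\le2\sqrt d$. ∎

## 5. Conclusion

We determined how far the uniform guarantee for PRGD can be improved once trimming is removed. For the step size of [3], the requirement $d^{m/2}$ falls to $d^{1+1/(\log_2\log\log d+O(1))}$ and no further. At $n=d^{1+a}$ with $a\in(0,1)$ and $1/a$ not an integer, the logarithm of the largest tolerable spikiness has order $(\log d)^{2^{-\lfloor1/a\rfloor}}$.

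These results are local and asymptotic. They do not supply an initialization, for which there is evidence of a computational barrier [1]. The bad starting points depend on $\Omega$, so they are consistent with the experiments of [3] and with leave-one-out guarantees. We prove that the iterates leave a fixed ball, and make no claim about their later behavior. For $\eta\le1$, Theorems 4.1 and 4.3 leave a gap between a triple and a double logarithm.

## Appendix A. Proofs of Lemmas 4.6, 4.7 and 4.8

*Proof of Lemma 4.6.* Part (a) follows from Bernstein's inequality and a union bound.

For (b), by convexity it suffices to consider $f_j\in\{\pm1\}^d$. For fixed signs, the variables $X_k=\min\{|\mathscr D_if(k)|,3\}$ are independent, and Bernstein's inequality gives $\mathbb P(X_k>t)\le2e^{-Dt^2/4}$. Hence $\mathbb Ee^{DX_k^2/8}\le3$, and
$$\mathbb P\Big(\sum_kX_k^2>d\lambda^2\Big)\le3^de^{-dD\lambda^2/8}.$$
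Take a union bound over at most $m2^{md}$ choices. The truncation at $3$ is inactive when all $|\Omega_v|\le2D$.

Next, let $F$ be the $d\times d$ matrix with entries
$$F(k,k')=D^{-1}\#\{x\in\Omega:x_i=k,\ x_j=k'\}-1/d .$$
It is a sum of independent centered matrices of norm at most $1/D$, with variance parameter at most $1/D$. The matrix Bernstein inequality [16] gives $\|F\|_{\rm op}\le\lambda$ for all $i\ne j$, with the required probability.

For (c), normalize the norms on the right to one. Split $f_j=f'+f''$, where $f'$ keeps the values of modulus at most $\lambda^{-1/2}$. By (b), $f'$ contributes at most $\sqrt\lambda$. The contribution of $f''$ is bounded pointwise by $F|f''|+2\mathbb E|f''|$. Since $\mathbb E|f''|\le\sqrt\lambda$, its norm is at most $\lambda+2\sqrt\lambda$.

For (d), let $g_j$ be the indicator of $B$ in mode $j$. The number of edges in question, divided by $D$, is at most $|B|/d$ plus the sum of the $m-1$ values $Fg_j(k)$. Chebyshev's inequality finishes the proof. ∎

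*Proof of Lemma 4.7.* Choose orthonormal bases $T^{\le i}$ of the column spaces of $\mathcal T^{\langle i\rangle}$ within $O(\delta)$ of fixed such bases for $\mathcal T^*$. For $v=(i,k)$, the corresponding cores are
$$T_i(k)=(T^{\le i-1})^\top\mathcal T_v\,(\mathcal T^{\langle i\rangle})^\dagger T^{\le i}\quad(i<m),\qquad T_m(k)=(T^{\le m-1})^\top\mathcal T_v .$$
Hence $T_i=T_i^*+\Delta_i$, with $\|T_i^*(k)\|\le C$ and $\|\Delta_i(k)\|\le Cb_v$. In each mode, the root mean square of $b_v$ is at most $2\delta$.

Put $\chi_v=\|\Pi_i(\mathcal G-\mathcal E)_v\|$. The products $\phi$ of a column of $T^{\le i-1}$ and a row of $T^{\ge i+1}$ form a basis of the range of $\Pi_i$, with Gram matrix at least $cI$. Thus
$$\chi_v\le C\sum_\phi\Big|\frac1D\sum_{x\in\Omega_v}\phi(x)\mathcal E(x)-\langle\phi,\mathcal E_v\rangle\Big|.$$

Expand $\phi\mathcal E$ using $T_j=T_j^*+\Delta_j$. This gives $O(1)$ products $\prod_jf_j(x_j)$. Here $f_i$ is an entry of $T_i^*$ or $\Delta_i$, and each other $f_j$ is a product of two entries of $T_j^*$ or $\Delta_j$. Every term contains some $\Delta_j$.

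If a term contains only $\Delta_i$, its family $(f_j)_{j\ne i}$ depends only on $\mathcal T^*$. By Lemma 4.6(a), it contributes $O(\lambda b_v)$. Let $y_v$ be the sum of $|\mathscr D_if(k)|$ over the remaining terms. Then
$$\chi_v\le C\lambda b_v+C(1+b_v)y_v.\tag{A.1}$$
In each remaining family, one factor is bounded pointwise by $Cb(1+b)$ and the others by $C(1+b)^2$. Lemma 4.6(b) gives the first bound in (4.2). The triangle inequality and $\prod_{j\ne i}\mathbb E|f_j|\le C\delta$ give the second.

By Lemma 4.6(c), the root mean square of $y_v$ is at most $CM^{2m-3}\sqrt\lambda\,\delta$. With (2.1) and (A.1), this yields
$$\|\mathscr P_{\mathbb T}(\mathcal G-\mathcal E)\|\le CM^{2m}\sqrt\lambda\,\delta .$$
In particular $\|\mathcal V\|\le2\delta$. The operator $I-\eta(\mathscr P_{\mathbb T}W\mathscr P_{\mathbb T})^{-1}$ has norm at most $q$ on $\mathbb T$. The second bound in (2.2) therefore gives
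$$\|\mathcal Y-\mathcal T^*\|\le\big(q+CM^{2m}\sqrt\lambda+C\delta\big)\delta,$$
and the first gives $\delta^+\le\rho_1\delta$.

Finally, $(I-\Pi_i)\mathcal E_v=(\Pi_i-\Pi_i^*)\mathcal T_v^*=O(\delta)$. By Lemma 3.1,
$$\|\mathcal Y_v-\mathcal T_v^*\|\le q\|\mathcal E_v\|+2\chi_v+C\delta(1+b_v).$$
By Lemma 3.2, $\|\mathcal E_v^+\|\le\|\mathcal Y_v-\mathcal T_v^*\|+C\delta\|\mathcal Y_v\|$. Combining these with (A.1) proves the bound on $b_v^+$. ∎

*Proof of Lemma 4.8.* Unrolling the recursion gives
$$b_l\le\prod_{t<l}\Big(1+\frac{y_t}{\rho_1}\Big)\cdot\Big(\rho_1^lN+\sum_{t<l}\rho_1^{l-1-t}y_t\Big).$$
In case (a), the product is bounded and the second factor is at most $CN\rho^l$. In case (b), $y_t\le CN^{2m}\rho^t$, so the second factor is at most $CN^{2m}\rho^l$. The first $O(\log N)$ terms of the product are each $N^{O(1)}$, and the remaining terms have bounded product. ∎

## Appendix B. Proofs of Lemmas 4.9 and 4.10

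*Proof of Lemma 4.9.* We first show that $\|\eta\mathcal V\|\le C\bar\delta$. Write $\mathcal T=\|\mathcal T\|f_1\otimes\cdots\otimes f_m$ with unit vectors $f_i$. Since $\mathcal Y\in\mathbb T$,
$$\mathcal Y=\alpha f_1\otimes\cdots\otimes f_m+\sum_if_1\otimes\cdots\otimes X_i\otimes\cdots\otimes f_m,\qquad X_i\perp f_i .$$
TT-SVD returns $\mathcal T^+=g_1\otimes\cdots\otimes g_{m-1}\otimes N_m$. Here $N_i$ is $\mathcal Y$ contracted with $g_1,\dots,g_{i-1}$, and $g_i$ is a top left singular vector of $N_i$. Each $N_i$ has rank at most two, so $\|\mathcal Y\|^2\le2^{m-1}\|\mathcal T^+\|^2\le C$.

Since $\|\mathcal T^+-\mathcal T\|\le2\bar\delta$, we can choose signs so that $g_i=f_i+O(\bar\delta)$ and $N_m=\|\mathcal T\|f_m+O(\bar\delta)$. Contracting with the $f_j$ in place of the $g_j$ gives
$$N_m=\alpha f_m+X_m+O(\bar\delta),\qquad (I-f_if_i^\top)N_iN_i^\top f_i=\alpha X_i+O(\bar\delta)\quad(i<m).$$
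The first identity yields $\alpha=\|\mathcal T\|+O(\bar\delta)$ and $X_m=O(\bar\delta)$. The left side of the second is $O(\bar\delta)$, because $g_i$ is an eigenvector of $N_iN_i^\top$. Thus every $X_i$ is $O(\bar\delta)$, and $\|\eta\mathcal V\|=\|\mathcal Y-\mathcal T\|\le C\bar\delta$.

The projector $\Pi_i^*$ takes the mean of a slice. By Lemma 3.2, $u_v^+$ equals the mean of $\mathcal Y_v$ up to $O(\bar\delta\|\mathcal Y_v\|)$. The range of $\Pi_i$ is spanned by $\pi_v$, and $\|\pi_v-1\|\le C\bar\delta$. So $A_v$ is the scalar $\omega_v=\langle\pi_v,W_v\pi_v\rangle/\|\pi_v\|^2$. Lemma 3.1 becomes
$$\eta\mathcal V_v=\frac{\eta}{\omega_v}\cdot\frac{\bar u^{1-m}h_vu_v-a_v}{\|\pi_v\|^2}\,\pi_v+O(\bar\delta|u_v|).$$
As $\bar u=1+O(\bar\delta)$, this proves (4.3).

Moreover, $\omega_v$ is within $O(\bar\delta)$ of the mean of $W_v$. That mean equals $w_v\prod_{j\ne i}\mathbb E_kw_{(j,k)}=w_v+O(\Sigma/\bar s)$.

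Finally, the Cauchy–Schwarz inequality gives $\|\Pi_i\mathcal G_v\|^2\le Ch_vs_v$. Hence $\|\mathcal V\|^2\le C\Sigma$ by (2.1), and the last claim follows from the quasi-optimality of TT-SVD. ∎

*Proof of Lemma 4.10.* Fix $o$ and reveal all indices containing it. By Chernoff's bound, $|\Omega_o|\le2D$ except with probability $e^{-cD}$. The number of observed edges through $o$ and another given vertex is binomial, with mean at most $D/d\le d^{-\gamma/2}$. It is at least $k$ with probability at most $d^{-k\gamma/2}$. A union bound gives (a).

Now process the vertices of $V_{J-1},\dots,V_1$ in order. For $v\in V_j$, reveal one at a time the indices through $v$ whose other vertices are not yet in the tree. Whenever one is observed, designate it as a child edge and add its other vertices to $V_{j-1}$. Stop after $\lceil\theta D\rceil$ successes. None of these indices was revealed while processing an earlier vertex.

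Each processed vertex adds at most $D$ vertices, so $|V|\le CD^J\le CdD^{-\gamma}$ throughout. If the search at $v$ fails, it has revealed at least $d^{m-1}/2$ indices and found fewer than $\lceil D/4\rceil$ edges. This has probability at most $e^{-cD}$. Since $D\ge\log^2d$, a union bound gives (b).

Conditionally on the search, the unrevealed indices are still observed independently with probability $p$. Every revealed observed index is a child edge of some vertex, and a vertex $v\ne o$ lies in at most $C$ child edges of other vertices. The number of unrevealed observed edges through $v$ that meet $V\setminus\{v\}$ has mean at most
$$p|V|d^{m-2}\le CD^{1-\gamma}.$$
Since $D^{1-\gamma}\ge\log d$, Chernoff's bound and a union bound give (c). ∎

## References

[1] B. Barak and A. Moitra, *Noisy tensor completion via the sum-of-squares hierarchy*, COLT, 2016.

[2] F. Bian, J.-F. Cai and R. Zhang, *A preconditioned Riemannian gradient descent algorithm for low-rank matrix recovery*, SIAM J. Matrix Anal. Appl., 45 (2024).

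[3] F. Bian, J.-F. Cai, X. Zhang and Y. Zhang, *Fast and provable tensor-train format tensor completion via preconditioned Riemannian gradient descent*, arXiv:2501.13385.

[4] S. Budzinskiy and N. Zamarashkin, *Tensor train completion: local recovery guarantees via Riemannian optimization*, arXiv:2110.03975.

[5] J.-F. Cai, J. Li and D. Xia, *Provable tensor-train format tensor completion by Riemannian optimization*, J. Mach. Learn. Res., 23 (2022).

[6] J.-F. Cai, J. Li, X. Zhang and Y. Zhang, *Online Riemannian gradient descent for quantum state tomography with matrix product operators*, arXiv:2605.04533.

[7] J.-F. Cai, X. Lu and J. You, *Near-optimal nonconvex matrix completion*, arXiv:2609.17048.

[8] J. Friedman, J. Kahn and E. Szemerédi, *On the second eigenvalue of random regular graphs*, STOC, 1989.

[9] S. Holtz, T. Rohwedder and R. Schneider, *On manifolds of tensors of fixed TT-rank*, Numer. Math., 120 (2012).

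[10] R. H. Keshavan, A. Montanari and S. Oh, *Matrix completion from a few entries*, IEEE Trans. Inform. Theory, 56 (2010).

[11] C. Ma, K. Wang, Y. Chi and Y. Chen, *Implicit regularization in nonconvex statistical estimation*, Found. Comput. Math., 20 (2020).

[12] I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput., 33 (2011).

[13] M. Sipser and D. A. Spielman, *Expander codes*, IEEE Trans. Inform. Theory, 42 (1996).

[14] M. Steinlechner, *Riemannian optimization for high-dimensional tensor completion*, SIAM J. Sci. Comput., 38 (2016).

[15] G. W. Stewart and J.-G. Sun, *Matrix Perturbation Theory*, Academic Press, 1990.

[16] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).

[17] H. Wang, J. Chen and K. Wei, *Implicit regularization and entrywise convergence of Riemannian optimization for low Tucker-rank tensor completion*, arXiv:2108.07899.

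[18] K. Wei, J.-F. Cai, T. F. Chan and S. Leung, *Guarantees of Riemannian optimization for low rank matrix completion*, arXiv:1603.06610.
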